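\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbA}{\mathbb A}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbO}{\mathbb O}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Critical level statistics on doubled octonion algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
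\maketitle

\begin{abstract}
We consider Gaussian symmetric $2\times2$ matrices on the nonassociative algebras obtained from the octonions, or from the reals, by iterating the doubling formula $(a,b)(c,d)=(ac-b\bar d,\ ad+b\bar c)$. We let the dimension of the algebra tend to infinity. At each positive energy where the limiting density does not vanish, every subsequential local limit of the spectrum has repulsion exponent $\beta=2$, while its number variance grows linearly. It is therefore neither a Poisson process nor a sine process. The same holds for multiplication by a Gaussian element of the odd half of a Cayley--Dickson algebra. Uniqueness of the local limit is not proved.
\end{abstract}

\section{Introduction}

The local statistics of a large Gaussian matrix depend on the algebra to which its entries belong. Real, complex and quaternionic entries lead to the sine processes with $\beta=1,2,4$. If $\xi$ is one of these processes, then
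\begin{equation}\label{sine}
\PP(\xi[0,s]\ge2)\asymp s^{\beta+2}\quad(s\to0),\qquad \Var\xi[0,L]\asymp\log L\quad(L\to\infty),
\end{equation}
see \cite{ForBook}. For a Poisson process the two quantities are of order $s^2$ and $L$.

Dyson reported that he had found no place for the octonions in this scheme (see the introduction of \cite{ForOct}). Bakry and Zani \cite{BakZ} studied Brownian matrices on Clifford algebras, which are given by a table of signs and have arbitrarily large dimension, and they recovered the three classical exponents. Li \cite{Li} then asked how much of this is due to associativity. She examined the sign table of the octonions, and obtained $\beta=8$ for $2\times2$ matrices and $\beta=2$ for a special model of any size. Forrester \cite{ForOct} obtained $\beta=8$ for three eigenvalues, through the exceptional Jordan algebra. All these laws are $\beta$-ensembles. Beyond the octonions, the spectrum of multiplication in a Cayley--Dickson algebra has been studied by algebraic methods \cite{BCDI,Koe}.

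It is natural to ask whether the loss of associativity can produce a different \emph{kind} of spectrum, and not only another value of $\beta$. We show that it can. We keep the $2\times2$ model of \cite{Li}, and enlarge the sign table by iterating the formula which produces $\bbH$ from $\bbC$. We fix a positive energy at which the limiting density is positive, and count each double eigenvalue once. Theorem~\ref{main} states that every subsequential local limit $\xi$ satisfies
\begin{equation}\label{crit}
\PP(\xi[0,s]\ge2)=s^{4+o(1)}\quad(s\to0),\qquad \Var\xi[0,L]\asymp L\quad(L\to\infty).
\end{equation}
So neighbouring eigenvalues repel each other with the exponent of complex Hermitian matrices, while the number of eigenvalues in a long interval has fluctuations of Poisson order. No associative sign table behaves in this way (Section~\ref{remarks}).

Level repulsion together with linear number variance is the usual signature of \emph{critical} statistics, which are observed at the Anderson transition \cite{Shk,EM}. Exactly solvable examples have been built from Lax matrices of integrable systems \cite{BGS}, and there is numerical evidence for Toeplitz and Hankel matrices \cite{BG}. The models closest to ours are the hierarchical ones, for which critical behaviour is predicted at one particular decay rate of the couplings \cite{FOR,MG}. The rigorous results of \cite{Kri,vSW} on such models concern noncritical rates, and give Poisson or sine statistics. Our model has no rate to adjust: all the entries of the multiplication matrix are standard Gaussian variables.

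As in \cite{BakZ,Li}, we work with the characteristic polynomial. Each doubling turns out to superpose two independent spectra and then to add a perturbation of rank one. The first operation creates close pairs of eigenvalues, and the second one separates them. That a rank-one perturbation creates repulsion is known from singular billiards \cite{BGerS}. Its action on infinite configurations with random weights was studied by Najnudel and Vir\'ag \cite{NV}, and the use of stationary Herglotz functions for local limits is due to Aizenman and Warzel \cite{AW}. Here the two operations alternate an unbounded number of times, and the perturbation is a function of the matrices that it perturbs. Most of the work goes into these two points.

Section~\ref{algebra} describes the algebras and the recursion. Section~\ref{counting} contains the estimates on numbers of eigenvalues which hold uniformly in the dimension. In Section~\ref{results} we state and prove the main theorem, and Section~\ref{remarks} compares it with the associative case.

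\section{The doubled algebras}\label{algebra}

\begin{definition}
An \emph{admissible algebra} is a finite-dimensional Euclidean space $\bbA$ with a bilinear product and a unit $\omega$ of norm one, such that $\langle x,xy\rangle=0$ for all $x$ and all $y\perp\omega$. We write $\bar y=Jy=2\langle y,\omega\rangle\omega-y$, and $L_x$ for the map $y\mapsto xy$. The \emph{double} of $\bbA$ is the orthogonal sum $\bbA\oplus\bbA$ with the product
\begin{equation}\label{double}
(a,b)(c,d)=(ac-b\bar d,\ ad+b\bar c).
\end{equation}
\end{definition}

The algebras $\bbR$ and $\bbO$ are admissible. In an admissible algebra, right multiplication by $y\perp\omega$ is antisymmetric, so that $\langle a,b\bar d\rangle=\langle ad,b\rangle$. Hence
\[
\langle(a,b),(a,b)(c,d)\rangle=\langle c,\omega\rangle\,(|a|^2+|b|^2),
\]
and the double is again admissible, with unit $(\omega,0)$.

From now on we fix an admissible algebra $\bbA_0$. We denote by $\bbA_j$ its $j$-th double, and by $N_j=2^jN_0$ the dimension of $\bbA_j$. Constants may depend on $\bbA_0$.

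If $\bbA_0$ is given by a sign table, $\omega_A\omega_B=(A|B)\omega_{A.B}$ in the notation of \cite{Li}, then so is every $\bbA_j$. The entries of $L_x$ are then $(A.B|B)x_{A.B}$. For $\bbA_0=\bbO$ these tables extend the table of the octonions. For $\bbA_0=\bbR$ we obtain $\bbR,\bbC,\bbH$, and then nonassociative algebras. Formula \eqref{double} differs from the Cayley--Dickson formula by the order of the factors in two terms. Remark~\ref{CD} relates the two constructions.

We extend the product and $J$ to $\bbA_j\otimes\bbC$ by complex linearity, and write $^*$ for the Hermitian adjoint. For $z\in\bbA_j\otimes\bbC$, put
\[
H_j(z)=\frac1{N_j}(L_zL_z^*-zz^*)=\frac1{N_j}L_z(\Id-\omega\omega^*)L_z^* .
\]
This matrix is nonnegative. Since $L_\omega=\Id$, the matrix $L_z$ is invertible for almost every $z$, and then the kernel of $H_j(z)$ has dimension one.

\begin{lemma}\label{split}
Let $U(a,b)=2^{-1/2}(a+ib,\ a-ib)$. For $z\in\bbA_{j+1}\otimes\bbC$, write $Uz=(u,v)$ and $h=(u,-v)$. Then
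\begin{equation}\label{rec}
UH_{j+1}(z)U^*=H_j(v)\oplus H_j(u)+\frac1{N_{j+1}}hh^* .
\end{equation}
If $z=x$ is real, the spectrum of $L_xL_x^t/N_{j+1}$ consists of two copies of the spectrum of $H_j(u)$, in each of which one eigenvalue $0$ is replaced by $|x|^2/N_{j+1}$.
\end{lemma}

\begin{proof}
For $z=(a,b)$, formula \eqref{double} gives
\[
L_z=\begin{pmatrix}L_a&-L_bJ\\ L_bJ&L_a\end{pmatrix},\qquad UL_zU^*=(L_a+iL_bJ)\oplus(L_a-iL_bJ).
\]
The first block sends $\omega$ to $\sqrt2\,u$ and coincides with $\sqrt2\,L_v$ on $\omega^\perp$. The second block is the same with $u$ and $v$ exchanged. Therefore
\begin{equation}\label{blocks}
\frac{UL_zL_z^*U^*}{N_{j+1}}=\Big(H_j(v)+\frac{uu^*}{N_j}\Big)\oplus\Big(H_j(u)+\frac{vv^*}{N_j}\Big).
\end{equation}
Since $2uu^*\oplus2vv^*=(Uz)(Uz)^*+hh^*$, we obtain \eqref{rec}.

If $z$ is real, then $v$ is the complex conjugate of $u$, and the two blocks of \eqref{blocks} are complex conjugates. The identity $\langle u,uy\rangle=0$ for $y\perp\omega$, extended bilinearly, says that $H_j(u)v=0$. Finally $|v|^2/N_j=|x|^2/N_{j+1}$.
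\end{proof}

\begin{remark}\label{CD}
The Cayley--Dickson algebras $A_1=\bbC$, $A_2=\bbH$, $A_3=\bbO,\dots$ are defined by $(a,b)(c,d)=(ac-\bar db,\ da+b\bar c)$. They are graded by $A_1^+=\bbR$, $A_1^-=i\bbR$ and $A_{k+1}^\pm=A_k^\pm\oplus A_k^\pm$. Multiplication by an odd element $x\in A_k^-$ is antisymmetric \cite[Lemma 2.3]{BCDI}, and it exchanges $A_k^+$ and $A_k^-$. Let $T_x:A_k^+\to A_k^-$ be its restriction. Orthogonal imaginary elements anticommute, so $da=a\bar d$ and $\bar db=bd$ when $a,b$ are odd and $d$ is even. Thus
\[
T_{(a,b)}=\begin{pmatrix}T_a&-T_bJ\\ T_bJ&T_a\end{pmatrix}\begin{pmatrix}\Id&0\\0&J\end{pmatrix}.
\]
By induction, $T_x$ is the matrix $L_x$ of the algebra $\bbA_{k-1}$ built on $\bbA_0=\bbR$, up to the signs of its columns. All that follows therefore applies to a standard Gaussian element of $A_k^-$, with multiplicities doubled.
\end{remark}

\section{Counting the eigenvalues}\label{counting}

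Let $z$ be a standard complex Gaussian vector, and let $n_j(I)$ be the number of eigenvalues of $H_j(z)$ in an interval $I$. We call $j$ the \emph{level}. In \eqref{rec}, the vectors $u$ and $v$ are independent and standard. So $H_j(v)$ and $H_j(u)$ are two independent \emph{copies} of the matrix of level $j$. We call their $2N_j$ eigenvalues $y_i$ the \emph{poles}, and write $\tilde n(I)$ for the number of poles in $I$.

The characteristic polynomial of level $j+1$ is the product of those of the two copies and of
\begin{equation}\label{F}
F(X)=1+\frac1{N_{j+1}}\sum_i\frac{w_i}{y_i-X},\qquad w_i=|\psi_i^*h|^2,
\end{equation}
where the $\psi_i$ are orthonormal eigenvectors of the copies. Given $v$, the \emph{weights} $w_i$ of the copy $H_j(v)$ are independent exponential variables of mean one. The same is true for $H_j(u)$ given $u$. However, the weights of one copy are not independent of the poles of the other.

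By interlacing, $|n_{j+1}(I)-\tilde n(I)|\le1$ for every interval $I$. More precisely, if $\alpha<\beta$ are neither poles nor zeros of $F$, then
\begin{equation}\label{count}
n_{j+1}[\alpha,\beta]=\tilde n[\alpha,\beta]+\mathbf 1_{F(\alpha)<0}-\mathbf 1_{F(\beta)<0}.
\end{equation}

\begin{lemma}\label{dos}
On $(0,\infty)$, the measure $\EE n_j/N_j$ has a density $\rho_j(\lambda)\le C/\lambda$. On compact subsets of $(0,\infty)$, the $\rho_j$ are uniformly $\frac12$-H\"older and converge uniformly. Their limit $\rho$ is a probability density.
\end{lemma}

\begin{proof}
In complex dimension $N$, the variable $\log(|z|^2/N)$ is independent of $z/|z|$. Its density $g_N(t)$ is proportional to $\exp(N(t-e^t))$, and direct differentiation gives $\|g_N'\|_1\le\sqrt N$ and $\|g_N''\|_1\le2N$.

Put $T_j(t)=\EE n_j(e^t,\infty)/N_j$. Then $T_{j+1}=T_j+D_j/N_{j+1}$, where $D_j(t)$ is the expectation of $(n_{j+1}-\tilde n)(e^t,\infty)\in\{0,1\}$. All the terms of \eqref{rec} are homogeneous of degree two in $z$. So $D_j$ is the convolution of $g_{N_{j+1}}$ with a function taking values in $[0,1]$, and
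\[
|T_{j+1}'-T_j'|\le N_{j+1}^{-1/2},\qquad |T_{j+1}''-T_j''|\le2 .
\]
For the same reason $T_0'$ and $T_0''$ are bounded. It follows that $T_j'$ converges in the $\frac12$-H\"older norm on $\bbR$, and we have $\lambda\rho_j(\lambda)=-T_j'(\log\lambda)$. Finally $T_j$ converges uniformly, with $T_j(-\infty)=1-1/N_j$ and $T_j(+\infty)=0$, so $\rho$ has mass one.
\end{proof}

The \emph{size at level $j$} of $I=[E-\ell,E+\ell]$, where $E>0$, is $s=N_j\ell/E$. Lemma~\ref{dos} gives a constant $C_0\ge2$ such that
\begin{equation}\label{wegner}
\PP(n_j(I)\ge1)\le C_0s .
\end{equation}
(The bound is trivial when $\ell>E/2$.) Interlacing alone would allow a cluster of eigenvalues to gain one point at each level. The next proposition shows that large clusters remain rare.

\begin{proposition}\label{cluster}
Let $b=1.1$. For every $\gamma\ge1$ there are $r$, $s_0>0$ and $C$ such that, for every $j$ and every interval $I$ of size $s\le s_0$ at level $j$,
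\[
\PP(n_j(I)\ge r)\le Cs^\gamma,\qquad \EE\, b^{n_j(I)}\le2 .
\]
\end{proposition}

\begin{proof}
We treat $\gamma=\frac32,2,\frac52,\dots$ in turn. By \eqref{wegner} or by the previous case, there are $r_1$ and $C_1$ such that $\PP(n_j(I)\ge r_1)\le C_1s^{\gamma-1/2}$ for all $j$ and $I$. We shall choose first $r\ge\max(2r_1,8N_0^3)$ large, and then $s_0\le\frac12$ small. Put $\varphi(s)=s_0(s/s_0)^\gamma$, so that $s^\gamma\le\varphi(s)\le s$ for $s\le s_0$. We claim that, with $n=n_j(I)$,
\begin{equation}\label{claim}
\EE[b^{n-r};\,n\ge r]\le\varphi(s)\qquad\text{whenever }s\le s_0 .
\end{equation}
This implies
\begin{equation}\label{cons}
\EE[b^n;\,n\ge1]\le(C_0+1)b^rs\le1,\qquad \EE[b^n;\,n\ge r_1]\le b^r\big(C_1s^{\gamma-1/2}+\varphi(s)\big),
\end{equation}
and the proposition follows.

The claim is trivial at level $0$, since $r>N_0$. Assume it up to level $j$, and let $I=[E-\ell,E+\ell]$ have size $s\le s_0$ at level $j+1$. Below, $C$ does not depend on $r$ or $s_0$, and $o(1)$ tends to zero with $s_0$ for fixed $r$, uniformly in $j$ and $I$.

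\smallskip
\emph{Step 1: clusters which are already present among the poles.}
Let $I^+=[E-1.1\ell,E+1.1\ell]$. Its size at level $j$ is $0.55s$. By interlacing,
\[
\EE[b^{n_{j+1}(I)-r};\,n_{j+1}(I)\ge r]\le b\,\EE[b^{\tilde n(I^+)-r};\,\tilde n(I^+)\ge r]+\PP(\cB),
\]
where $\cB=\{n_{j+1}(I)=r,\ \tilde n(I)=\tilde n(I^+)=r-1\}$. In the first term on the right, the case where only one copy has poles in $I^+$ contributes at most $2b\,\varphi(0.55s)\le0.9\,\varphi(s)$. Otherwise one copy has at least $r_1$ poles there and the other has at least one. By independence and \eqref{cons}, this case contributes at most $Cb^r(s^{\gamma+1/2}+s\varphi(s))=o(1)\varphi(s)$. It remains to prove that $\PP(\cB)\le0.05\,\varphi(s)$.

\smallskip
\emph{Step 2: the cost of gaining a point.}
On $\cB$, formula \eqref{count} gives $F(E-\ell)<0<F(E+\ell)$. Subtracting, we get
\[
\sum_i\frac{w_i}{(y_i-E)^2-\ell^2}>0 .
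\]
Let $W(\cdot)$ be the total weight of the poles in a set, and let $I_k=[E-2^k\ell,E+2^k\ell]$. There is no pole in $I^+\setminus I$, so the last inequality gives $W(I)\le24\sum_{k\ge1}4^{-k}W(I_k\setminus I)$. Hence $\cB$ is almost surely contained in the union over $k\ge1$ of the events
\[
\cB_k=\{\tilde n(I)=r-1,\quad \tilde n(I_k)\ge r,\quad W(I_k\setminus I)\ge3^kW(I)/72\}.
\]
Put $\nu_k=r^{1/3}\,2.2^k$. We split $\cB_k$ into $\cB_k'$, on which $\tilde n(I_k\setminus I)\le\nu_k$, and its complement $\cB_k''$ in $\cB_k$.

On $\cB_k'$, either some pole of $I_k\setminus I$ has weight larger than $r^{1/3}\,1.1^k$, or $W(I)\le\tau_k:=72\,r^{2/3}\,0.81^k$. So one of the two copies has at least one of the following properties:
\begin{itemize}
\item it has at most $\nu_k$ poles in $I_k\setminus I$, and one of them has weight larger than $r^{1/3}\,1.1^k$;
\item it has at least $p=\lceil(r-1)/2\rceil$ poles in $I$, and their total weight is at most $\tau_k$.
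\end{itemize}
Given the vector which defines this copy, the probability that this happens is at most
\[
\eps_k=\nu_k\exp(-r^{1/3}\,1.1^k)+\tau_k^p/p!\,,
\]
and it is zero if the copy has no pole in $I_k$.

\smallskip
\emph{Step 3: small $k$.}
Let $\theta=1/(2\gamma+1)$, and consider the $k$ with $2^k\le(s_0/s)^\theta$. The largest of these intervals $I_k$ has size at most $s'=s_0(s/s_0)^{1-\theta}\le s_0$ at level $j$. The probability that it contains at least $r$ poles, coming from both copies, is at most $Cs'^{\,\gamma+1/2}=o(1)\varphi(s)$. Outside this event, $\cB_k$ forces a single copy to have all the poles of $I_k$. By \eqref{claim} and Step 2, $\cB_k'$ and $\cB_k''$ then have total probability at most
\[
2(\eps_k+b^{1-\nu_k})\,2^{k\gamma}\varphi(s).
\]

\emph{Step 4: large $k$.}
If $2^k>(s_0/s)^\theta$, then $s\le2^{k(\gamma-1)/\theta}\varphi(s)$. Step 2 and \eqref{wegner} give $\PP(\cB_k')\le C2^k\eps_k\,s$.

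The event $\cB_k''$ is empty unless $\nu_k<2N_j$, which forces $k<j$. Going down $k$ levels, we have $\tilde n(I_k)\le S+2^{k+1}$, where $S$ is a sum of $2^{k+1}$ independent copies of $n_{j-k}(I_k)$. The size of $I_k$ at level $j-k$ is $s/2$, so \eqref{cons} gives $\EE[b^S;\,S\ge1]\le e^{C2^k}b^rs$. On $\cB_k''$ we have $S\ge r-1+\nu_k-2^{k+1}>0$. Therefore $\PP(\cB_k'')\le e^{C2^k}b^{-\nu_k}s$.

\smallskip
Adding these bounds, we find
\[
\PP(\cB)\le\Big(o(1)+\sum_{k\ge1}2^{Ck}\big(\eps_k+e^{C2^k}b^{-\nu_k}\big)\Big)\varphi(s).
\]
Since $\tau_k^p/p!\le(Cr^{-1/3}\,0.81^k)^p$, the series tends to zero as $r\to\infty$. This completes the induction.
\end{proof}

\begin{corollary}\label{moments}
Let $q\ge2$ and $E>0$. For every interval $I$ we have $\|n_j(I)-\EE n_j(I)\|_q\le C_q\sqrt{N_j}$. If $I\subset[E/2,2E]$, then
\[
\|n_j(I)-\EE n_j(I)\|_q\le C_{q,E}\,(1+N_j|I|)^{1/2}.
\]
In particular, the empirical measure of $H_j(z)$ converges in probability to $\rho(\lambda)\,d\lambda$.
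\end{corollary}

\begin{proof}
Going down $k$ levels, we write $n_j(I)$ as a sum of $2^k$ independent copies of $n_{j-k}(I)$ plus, for each $i<k$, a sum of $2^i$ independent terms bounded by $1$. By the Marcinkiewicz--Zygmund inequality, the centred $L^q$ norm is at most $C_q2^{k/2}(1+\|n_{j-k}(I)\|_q)$. For the first bound, take $k=j$. For the second, take the smallest $k\le j$ for which $I$ has size at most $s_0$ at level $j-k$, and apply Proposition~\ref{cluster}. If there is no such $k$, take $k=j$.
\end{proof}

\section{Symmetric matrices on the doubled algebras}\label{results}

Let $x$ be a standard Gaussian vector of $\bbA_{j+1}$, that is, Brownian motion on the algebra at time one. Consider
\[
\mathcal M=\frac1{\sqrt{N_{j+1}}}\begin{pmatrix}p_1\,\Id&L_x\\ L_x^t&p_2\,\Id\end{pmatrix},
\]
where $p_1,p_2$ are real Gaussian variables independent of $x$. On the algebra $\bbO$ this is the model of \cite[Section 4.1]{Li}. The eigenvalues of $\mathcal M$ are
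\begin{equation}\label{M}
\frac{p_1+p_2}{2\sqrt{N_{j+1}}}\pm\Big(\lambda+\frac{(p_1-p_2)^2}{4N_{j+1}}\Big)^{1/2},
\end{equation}
where $\lambda$ runs over the spectrum of $L_xL_x^t/N_{j+1}$. By Lemma~\ref{split}, this spectrum consists of $|x|^2/N_{j+1}$ and of $N_j-1$ numbers $\lambda_i$, each taken twice. The $\lambda_i$ are distributed as the positive eigenvalues of $H_j(z)$, and we still write $n_j$ for their counting measure.

\begin{theorem}\label{main}
Let $\bbA_0$ be an admissible algebra, for instance $\bbO$ or $\bbR$, and let $\rho$ be the limiting density of the $\lambda_i$. Let $E>0$ satisfy $\rho(E)>0$.
\begin{enumerate}
\item If $E_j\to E$, the point processes $\xi_j=\sum_i\delta_{N_j(\lambda_i-E_j)}$ are tight. Every limit point $\xi$ is simple and stationary, with intensity $\rho(E)$.
\item For every limit point $\xi$ and every $\eps>0$, there are $c,C_\eps>0$ such that, for $0<s\le1$,
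\[
cs^4\le\PP(\xi[0,s]\ge2)\le C_\eps s^{4-\eps},\qquad \PP(\xi[0,s]\ge3)\ge cs^7 .
\]
\item There are $c,C>0$ such that every limit point satisfies
\[
cL\le\Var\xi[0,L]\le CL\qquad(L\ge1).
\]
\item There are $\delta,L_0,c,C>0$ such that, for every $j$ and every interval $I\subset[E-\delta,E+\delta]$ with $N_j|I|\ge L_0$,
\[
cN_j|I|\le\Var n_j(I)\le CN_j|I| .
\]
\end{enumerate}
\end{theorem}

For given $p_1,p_2$, formula \eqref{M} identifies the local spectrum of $\mathcal M$ near $\sqrt E$ with $\xi_j$, for some $E_j\to E$, up to a change of scale which is asymptotically linear. So the theorem also describes $\mathcal M$, conditionally on its diagonal.

From now on $E$ is fixed, $\rho$ stands for $\rho(E)$, and constants may depend on $E$.

\subsection{The recursion in the limit}

A Herglotz function is a holomorphic function $G$ on the upper half-plane with $\im G\ge0$. We use the following consequences of the Nevanlinna representation. The sets $\{|G(i)|\le K\}$ are compact for locally uniform convergence, and this convergence implies vague convergence of the representing measures. One has $|G'(\zeta)|\le\im G(\zeta)/\im\zeta$. If the measure of $G$ does not charge $[-1,1]$, then $|G|+|G'|\le C|G(i)|$ on $[-\frac12,\frac12]$.

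Put
\[
m_j(\zeta)=\operatorname{trace}\big(N_j(H_j-E_j)-\zeta\big)^{-1},\qquad m_*=\lim_{\eta\downarrow0}\int\frac{\rho(\lambda)\,d\lambda}{\lambda-E-i\eta}.
\]
By Lemma~\ref{dos}, $\EE m_j(\zeta)\to m_*$ and $\im m_*=\pi\rho>0$. Let $S_j(y)$ be the centred number of rescaled eigenvalues between $\operatorname{Re}\zeta$ and $y$, counted negatively when $y<\operatorname{Re}\zeta$. Then
\begin{equation}\label{parts}
m_j(\zeta)-\EE m_j(\zeta)=\int\frac{S_j(y)}{(y-\zeta)^2}\,dy,\qquad \|S_j(y)\|_q\le C_q(1+|y-\operatorname{Re}\zeta|)^{1/2},
\end{equation}
where the bound holds for large $j$ by Corollary~\ref{moments}. So the $m_j$ are tight.

Let $\cC$ be the set of all limits in law of $m_j$, along all subsequences and for all choices of $E_j\to E$. A function $m$ with law in $\cC$ is meromorphic, and its representing measure is the corresponding limit $\xi$ of the $\xi_j$. This process has intensity $\rho$. The bounds of Section~\ref{counting} and formula \eqref{parts} pass to the limit, uniformly on $\cC$. In particular
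\begin{equation}\label{fluct}
\EE m(\zeta)=m_*,\qquad \|m(\zeta)-m_*\|_q\le C_q(\im\zeta)^{-1/2}\qquad(\im\zeta\ge1).
\end{equation}

Now multiply the Gaussian vector by $(1+t)^{1/2}$, with $t=\tau/(N_jE_j)$ and $\tau$ fixed. Since $\|g_N'\|_1\le\sqrt N$, this changes its law by $O(N_j^{-1/2})$ in total variation. It replaces $m_j(\zeta)$ by
\begin{equation}\label{dilate}
\frac1{1+t}\,m_j\Big(\frac{\zeta-\tau}{1+t}\Big)=m_j(\zeta-\tau)+o(1).
\end{equation}
Hence every law in $\cC$ is stationary. The same dilation removes the dependence between weights and poles.

\begin{proposition}\label{limit}
Every $m$ with law in $\cC$ can be realised as
\begin{equation}\label{RG}
m(2\zeta)=\frac12\Big(m_1+m_2-\frac{F'}F\Big)(\zeta),\qquad F=1+\frac{f_1+f_2}2,\qquad f_a(\zeta)=m_a(\zeta)+\sum_{y\in\xi_a}\frac{w_y-1}{y-\zeta}.
\end{equation}
Here $m_1,m_2$ are independent with a common law in $\cC$, and $\xi_1,\xi_2$ are their poles, counted with multiplicity. Given $m_1,m_2$, the $w_y$ are independent exponential variables of mean one.
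\end{proposition}

\begin{proof}
Let $m$ be the limit along a sequence of levels $j+1$. Rescale the poles of the two copies by $y\mapsto N_j(y-E_{j+1})$. For the copy $a$, let $m_a$ and $f_a$ be the sums of $1/(y-\zeta)$ and of $w_y/(y-\zeta)$ over its rescaled poles. The logarithmic derivative of the factorisation \eqref{F} is then exactly \eqref{RG}.

By Lemma~\ref{dos}, the part $|y|>K$ of the sum in \eqref{RG} has $L^2$ norm $O(K^{-1/2})+o(1)$. So along a subsequence $(m_1,f_1,m_2,f_2)$ converges in law, and each pair $(m_a,f_a)$ has the announced limit. The Marcinkiewicz--Zygmund inequality, together with $\sum_y|y-\zeta|^{-2}\le\im m_a(\zeta)/\im\zeta$, shows that $f_a$ also satisfies \eqref{fluct}. Thus, with $F_*=1+m_*$,
\begin{equation}\label{Ffluct}
\|F(\zeta)-F_*\|_q\le C_q(\im\zeta)^{-1/2}\qquad(\im\zeta\ge1).
\end{equation}
As $\im F_*>0$, the limit $F$ is almost surely not a real constant. So it has no zero in the upper half-plane, and \eqref{RG} passes to the limit.

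It remains to prove that the two pairs become independent. Let $\Phi$ and $\Psi$ be bounded Lipschitz functions of finitely many values of $(m_1,f_1)$ and of $(m_2,f_2)$ respectively. Let $\Phi_T,\Psi_T$ be their averages over the translations by $\tau\in[0,T]$. Say that the first copy is $H_j(v)$. Dilating $v$ alone, as in \eqref{dilate}, translates $(m_1,f_1)$ up to $o(1)$. It leaves $m_2$ unchanged and multiplies $f_2$ by $1+o(1)$. The same applies to $u$. Hence, for fixed $T$,
\[
\operatorname{Cov}(\Phi,\Psi)=\operatorname{Cov}(\Phi_T,\Psi_T)+o(1).
\]
Given $v$, the variable $\Phi_T$ is a function of independent weights. Its Lipschitz constant in $w_y$ is at most $\frac CT\int_0^T(1+|y-\tau|)^{-1}d\tau$. The Efron--Stein inequality and Lemma~\ref{dos} give
\[
\EE\Var(\Phi_T\mid v)\le C(\log T)^2/T+o(1),
\]
and likewise for $\Psi_T$ given $u$. The variables $\EE[\Phi_T\mid v]$ and $\EE[\Psi_T\mid u]$ are independent. Letting $j\to\infty$ and then $T\to\infty$, we obtain $\operatorname{Cov}(\Phi,\Psi)\to0$.
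\end{proof}

In the rest of this section, the indices $1$ and $2$ refer to the two copies in \eqref{RG}. We put $\tilde\xi=\xi_1+\xi_2$, and we let $\hat\xi$ be the image of $\xi$ under $y\mapsto y/2$. The points of $\hat\xi$ are the zeros of $F$, and the multiple points of $\tilde\xi$ with multiplicity reduced by one. Since $F$ increases between its poles, we again have
\begin{equation}\label{count2}
\hat\xi[\alpha,\beta]=\tilde\xi[\alpha,\beta]+\mathbf 1_{F(\alpha)<0}-\mathbf 1_{F(\beta)<0}\qquad\text{almost surely.}
\end{equation}

\subsection{The repulsion exponent}

Let $a_r$ be the supremum of the $\gamma\le4$ such that $\sup_\cC\PP(\xi[-s,s]\ge r)=O(s^\gamma)$ as $s\to0$. Then $1\le a_1\le a_2\le\dots\le4$, and $a_r=4$ for large $r$ by Proposition~\ref{cluster}. We shall descend from large $r$ to $r=2$.

Fix $r\ge2$ and $\eps>0$, let $s$ be small, and put $L=s^{-\eps}$. We write $A\lesssim B$ when $A\le C_{r,\eps}L^{C_r}B$, uniformly on $\cC$. Number the points of $\tilde\xi$ so that $|y_1|\le|y_2|\le\cdots$, call their weights $w_1,w_2,\dots$, and put
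\[
d=\max(|y_r|,s),\qquad D=\max(|y_{r+1}|,s).
\]

\begin{lemma}\label{local}
There is an event $\mathcal G$, with $\PP(\mathcal G^c)=O(s^4)$, such that
\[
\PP\big(\hat\xi[-s,s]\ge r,\ \mathcal G\ \big|\ m_1,m_2\big)\lesssim\mathbf 1_{|y_1|\le s,\ D\le L}\ \Big(\frac{s^2}{dD}\Big)^{r-1}\frac sD .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $r+1\le\tilde\xi[-L,L]\le L^2$, that all the weights in $[-L,L]$ are at most $L$, and that $|F(i)|\le L$. By Corollary~\ref{moments} and \eqref{Ffluct}, its complement has probability smaller than any power of $s$.

Suppose that $\mathcal G$ holds and that $\hat\xi[-s,s]\ge r$. By \eqref{count2}, $|y_{r-1}|\le s$. If $D\le10s$ there is nothing more to prove, so assume $D>10s$. Put
\[
R(\zeta)=F(\zeta)-\frac12\sum_{i\le r}\frac{w_i}{y_i-\zeta}.
\]
This function does not depend on $w_1,\dots,w_r$. It is the sum of the terms of the remaining poles in $[-L,L]$, and of a Herglotz function with no pole in $[-L,L]$ whose value at $i$ is $\lesssim1$. Therefore $|R|\lesssim1/D$ and $|R'|\lesssim1/D^2$ on $[-5s,5s]$.

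Suppose first that $d\le4s$. Then $\tilde\xi[-5s,5s]=r\le\hat\xi[-5s,5s]$, so \eqref{count2} gives $F(-5s)<0$ or $F(5s)>0$. The terms of $y_1,\dots,y_r$ are positive at $-5s$ and negative at $5s$. In both cases we get $w_1+\dots+w_r\lesssim s/D$. Given $m_1,m_2$ and $R$, this has probability $\lesssim(s/D)^r$, as required.

Suppose now that $d>4s$. Then $\tilde\xi[-s,s]=r-1$, so $F(-s)<0<F(s)$. These inequalities remain true if we remove the terms of $y_1,\dots,y_{r-1}$. So $R(y)+\frac12w_r/(y_r-y)$ vanishes at some $y\in[-s,s]$, which gives
\[
w_r\lesssim d/D,\qquad |w_r+2y_rR(0)|\lesssim s/D .
\]
Moreover, the inequality $F(s)-F(-s)>0$ gives
\[
w_1+\dots+w_{r-1}\lesssim s^2\Big(\frac{w_r}{d^2}+\frac1{D^2}\Big)\lesssim\frac{s^2}{dD}.
\]
Given $m_1,m_2$ and $R$, the weights $w_1,\dots,w_r$ are independent with densities bounded by one. The lemma follows.
\end{proof}

\begin{proposition}\label{upper}
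We have $a_2=4$.
\end{proposition}

\begin{proof}
Let $s\le t\le t'\le2L$. Averaging over the translations by at most $t'$, and then using H\"older's inequality, we get
\begin{equation}\label{position}
\PP\big(\xi_1[-t,t]\ge1,\ \xi_1[-t',t']\ge k\big)\le\frac t{t'}\,\EE\big[\xi_1[-2t',2t'];\ \xi_1[-2t',2t']\ge k\big]\lesssim t\,t'^{\,a_k-1}.
\end{equation}
We integrate the bound of Lemma~\ref{local} over dyadic ranges of $d$ and $D$. The number of these ranges is $\lesssim1$.

Let $r\ge3$. The $r+1$ nearest poles either come from one copy, or they come from both, and then one copy has at least two of them. By \eqref{position} and independence, a dyadic range of $D$ has probability $\lesssim sD^{a-1}$ on the event $|y_1|\le s$, where $a=\min(a_{r+1},a_2+1)\le4$. The factor in Lemma~\ref{local} is at most $(s/D)^3$. The product is $s^4D^{a-4}\le s^a$. Letting $\eps\to0$, we obtain $a_r\ge\min(a_{r+1},a_2+1)$. By descending induction,
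\begin{equation}\label{a3}
a_3\ge\min(4,a_2+1).
\end{equation}

Let $r=2$. The factor in Lemma~\ref{local} is now $s^3/(dD^2)$, and there are three cases.
\begin{enumerate}
\item[i)] The poles $y_1,y_2$ come from different copies. The range has probability $\lesssim sdD^{a_2-1}$, and the product is $s^4D^{a_2-3}\lesssim s^{\min(4,a_2+1)}$.
\item[ii)] They come from one copy, and $y_3$ comes from the other. The probability is $\lesssim sd^{a_2-1}D$, and the product is at most $s^4d^{a_2-3}\lesssim s^{\min(4,a_2+1)}$.
\item[iii)] All three come from one copy. The probability is
\[
\lesssim s\min(d^{a_2-1},D^{a_3-1})\le s\,d^{(a_2-1)/3}D^{2(a_3-1)/3}.
\]
The product is $s^4d^{(a_2-4)/3}D^{2(a_3-4)/3}\le s^{(a_2+2a_3)/3}$.
\end{enumerate}
Hence $a_2\ge\min\big(4,\ a_2+1,\ (a_2+2a_3)/3\big)$. If $a_2<4$, then $a_3>a_2$ by \eqref{a3}, and this inequality is impossible.
\end{proof}

This proves the upper bound in part 2 of the theorem. A stationary process with $\PP(\xi[0,s]\ge2)=o(s)$ is simple, so part 1 is proved as well.

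\begin{proposition}\label{lower}
For each law in $\cC$ there is $c>0$ such that, for small $s$, we have $\PP(\hat\xi[-s,s]\ge2)\ge cs^4$ and $\PP(\hat\xi[-s,s]\ge3)\ge cs^7$.
\end{proposition}

\begin{proof}
The process $\xi_1$ is simple, and by Corollary~\ref{moments} it is unbounded in both directions. Let $y$ be one of its points, with neighbours $y_-<y<y_+$. Call $y$ \emph{good} if $2/K\le|y_\pm-y|\le K$ and if $f_1$, with the terms of these three poles removed, is bounded by $K$ on $[y-1/K,y+1/K]$. This condition does not involve the weights of the three poles. For $K$ large, good points have positive intensity, and they are $2/K$-separated. So $[-s/2,s/2]$ contains a good point $y$ with probability at least $cs$.

For the second copy we use one of two events, after increasing $K$ if necessary. With probability at least $c$, it has no pole in $[-s,s]$ and $|f_2(0)|\le K$. With probability at least $cs$, by the argument above, it has exactly one pole in $[-s,s]$, this pole lies in $[-s/2,s/2]$, and $f_2$ with its term removed is bounded by $K$ at $0$.

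In either situation, let $F_0$ be $F$ with the terms of the poles in $[-s,s]$ removed. Then $F_0(0)$ is a bounded quantity plus $\frac12(w_-/y_-+w_+/y_+)$. The weights $w_\pm$ of $y_\pm$ are still independent exponential variables, and $y_-<0<y_+$. Put $\kappa=1/(6(K+2)^2)$. With conditional probability at least $cs$, we have $w_+\ge1$ and $|F_0(0)|\le\kappa s$. Then $F_0'\ge3\kappa$ on $[-s,s]$, so $\pm F_0(\pm s)\ge2\kappa s$.

Independently, each pole in $[-s,s]$ has weight at most $\kappa s^2/2$ with probability at least $cs^2$. When this holds for all of them, $F(-s)<0<F(s)$, and \eqref{count2} gives $\hat\xi[-s,s]=\tilde\xi[-s,s]+1$. The total probabilities in the two situations are at least $c\,s\cdot s\cdot s^2$ and $c\,s^2\cdot s\cdot s^4$.
\end{proof}

This completes the proof of part 2.

\subsection{The number variance}

The upper bounds in parts 3 and 4 follow from Corollary~\ref{moments}. For the lower bounds, we show that the weights inject some fluctuation at a large scale, and that the later doublings cannot cancel it.

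\begin{proposition}\label{smooth}
There are $c,\Lambda_0>0$ such that $\|m(i\Lambda)-m_*\|_2\ge c\Lambda^{-1/2}$ for all $\Lambda\ge\Lambda_0$ and all laws in $\cC$.
\end{proposition}

\begin{proof}
In \eqref{RG}, write
\[
F-F_*=Y+Z,\qquad Y=\frac{m_1+m_2}2-m_*,\qquad Z=\frac12\sum_{y\in\tilde\xi}\frac{w_y-1}{y-\zeta}.
\]
All functions are evaluated at $\zeta=i\Lambda$, with $\Lambda\ge2$. By \eqref{fluct}, \eqref{Ffluct} and Cauchy's formula,
\[
\|F-F_*\|_4\le C\Lambda^{-1/2},\qquad \|F'\|_4\le C\Lambda^{-3/2},\qquad \|Y''\|_2\le C\Lambda^{-5/2}.
\]
We also have $|F'/F|\le1/\Lambda$. The identity
\[
\frac{F'}F=\frac{F'}{F_*}-\frac{F'(F-F_*)}{F_*^2}+\frac{F'}F\,\frac{(F-F_*)^2}{F_*^2}
\]
then gives
\[
m(2i\Lambda)-m_*=Y-\frac{Z'}{2F_*}-\frac{Y'}{2F_*}+O(\Lambda^{-2})\qquad\text{in }L^2 .
\]
Given $m_1,m_2$, the variable $Z'$ is centred. So it is orthogonal to $Y$, and
\[
\|Z'\|_2^2=\frac\rho2\int\frac{dy}{|y-i\Lambda|^4}=\frac{\pi\rho}{4\Lambda^3}.
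\]
Stationarity allows us to integrate by parts, so $\|Y'\|_2^2\le\|Y\|_2\|Y''\|_2$. Hence $\|Y'\|_2\le C(\Lambda^{-1/2}\|Y\|_2+\Lambda^{-2})$. Altogether,
\[
\|m(2i\Lambda)-m_*\|_2\ge(1-C\Lambda^{-1/2})\max\big(\|Y\|_2,\ c\Lambda^{-3/2}\big).
\]
By independence, $\|Y\|_2=2^{-1/2}\|m_1(i\Lambda)-m_*\|_2$. So $V(\Lambda)=\inf_\cC\Lambda^{1/2}\|m(i\Lambda)-m_*\|_2$ satisfies, for all large $\Lambda$,
\[
V(2\Lambda)\ge(1-C\Lambda^{-1/2})\max\big(V(\Lambda),\ c/\Lambda\big).
\]
We use the second term of the maximum once, on a fixed dyadic range of large $\Lambda$, and the first term afterwards. The product of the factors $1-C(2^k\Lambda)^{-1/2}$ is bounded away from zero, and the proposition follows.
\end{proof}

\begin{proof}[Proof of parts 3 and 4 of Theorem~\ref{main}]
Let $L\ge1$ and $\sigma^2=\Var\xi[0,L]$. Let $S(y)$ be the centred counting function of $\xi$ with origin $0$. Cutting $[0,y]$ into intervals of length $L$ and a remainder, we get $\|S(y)\|_2\le\sigma|y|/L+C\sqrt L$. In the limit form of \eqref{parts}, we use this bound for $|y|\le K\Lambda$, and the bound $C\sqrt{|y|}$ elsewhere. Proposition~\ref{smooth} gives
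\[
\frac c{\sqrt\Lambda}\le\frac\sigma L\log(1+K^2)+\frac{C\sqrt L}\Lambda+\frac C{\sqrt{K\Lambda}} .
\]
Take $\Lambda=KL$, with $K$ a large constant. The last two terms are then absorbed by the left side, and $\sigma\ge c\sqrt L$. This proves part 3.

Let $\sigma_j(I)$ be the standard deviation of $n_j(I)$. Choose $L_0\ge1$ such that $\Var\xi[0,L]\ge10$ on $\cC$ for $L\ge L_0$. There are $j_0$ and $\delta$ such that $\sigma_j(I)\ge3$ whenever $j\ge j_0$, $I\subset[E-\delta,E+\delta]$ and $L_0\le N_j|I|\le2L_0$. Indeed, a sequence of counterexamples would have a limit in $\cC$ contradicting the choice of $L_0$. We decrease $\delta$ so that $2\delta N_{j_0}\le L_0$ and $\delta\le E/2$.

Now let $I\subset[E-\delta,E+\delta]$ and $N_j|I|\ge L_0$. There is $k$ with $j_0\le k\le j$ and $L_0\le N_k|I|\le2L_0$. Interlacing gives $\sigma_{i+1}(I)\ge\sqrt2\,\sigma_i(I)-1$ for every $i$. So the quantity $\sigma_i(I)-(1+\sqrt2)$, which exceeds $\frac12$ at $i=k$, is multiplied by at least $\sqrt2$ at each later level. Hence $\sigma_j(I)^2\ge2^{j-k}/4\ge N_j|I|/(8L_0)$.
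\end{proof}

\section{Some remarks}\label{remarks}

Among sign tables, the behaviour \eqref{crit} requires nonassociativity. Suppose that a sign table is associative. Then the $L_x$ form a matrix algebra which is stable under transposition, and $|x|^2$ is proportional to $\operatorname{trace}L_xL_x^t$. Such an algebra is a direct sum of full matrix algebras over $\bbR$, $\bbC$ or $\bbH$. The automorphisms $\omega_A\mapsto\chi(A)\omega_A$, where $\chi$ runs over the characters of the group of subsets, have only the scalars as common fixed points. They therefore permute the summands transitively. Up to multiplicity, the spectrum of a Gaussian element is thus a union of independent copies of one Laguerre ensemble with $\beta\in\{1,2,4\}$. A single copy has the bulk behaviour \eqref{sine}, and two or more independent copies do not repel each other.

The theorem also bears on the relation between multiplicity and exponent discussed in \cite{BakZ,Li}. In the local limit, the multiplicity is $2$ for the doubled algebras and $4$ for odd Cayley--Dickson elements, while the exponent is $\beta=2$ in both cases. Moreover, the exponent no longer determines the law, even at short distances. Three points fall in an interval of length $s$ with probability at least $cs^7$, whereas the sine process with $\beta=2$ gives the order $s^9$.

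Several questions remain open. The recursion \eqref{RG} involves the initial algebra and the energy only through the mean value $m_*$. We expect that it has a unique stationary fixed point with this mean, and that $\xi_j$ converges to it. We have not proved that $\Var\xi[0,L]/(\rho L)$ has a limit, nor that this ratio is eventually smaller than one. Finally, our results do not cover a Gaussian element of the \emph{whole} Cayley--Dickson algebra. In that case the analogue of \eqref{rec} contains an additional coupling between the two copies, of small norm but of full rank, and interlacing is lost.

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and S. Warzel, \emph{On the ubiquity of the Cauchy distribution in spectral problems}, Probab. Theory Related Fields \textbf{163} (2015), 61--87.

\bibitem{BakZ} D. Bakry and M. Zani, \emph{Dyson processes associated with associative algebras: the Clifford case}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014, 1--37.

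\bibitem{BCDI} D. K. Biss, J. D. Christensen, D. Dugger and D. C. Isaksen, \emph{Eigentheory of Cayley--Dickson algebras}, Forum Math. \textbf{21} (2009), arXiv:0905.2987.

\bibitem{BGerS} E. Bogomolny, U. Gerland and C. Schmit, \emph{Singular statistics}, Phys. Rev. E \textbf{63} (2001), 036206.

\bibitem{BG} E. Bogomolny and O. Giraud, \emph{Statistical properties of structured random matrices}, arXiv:2012.14322.

\bibitem{BGS} E. Bogomolny, O. Giraud and C. Schmit, \emph{Random matrix ensembles associated with Lax matrices}, Phys. Rev. Lett. \textbf{103} (2009), 054103.

\bibitem{EM} F. Evers and A. D. Mirlin, \emph{Anderson transitions}, Rev. Mod. Phys. \textbf{80} (2008), 1355.

\bibitem{ForBook} P. J. Forrester, \emph{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem{ForOct} P. J. Forrester, \emph{Octonions in random matrix theory}, Proc. R. Soc. A \textbf{473} (2017), arXiv:1610.08081.

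\bibitem{FOR} Y. V. Fyodorov, A. Ossipov and A. Rodriguez, \emph{The Anderson localization transition and eigenfunction multifractality in an ensemble of ultrametric random matrices}, J. Stat. Mech. (2009), L12001.

\bibitem{Koe} S. Koebisu, \emph{Determinant factorization of left multiplication in the 32 dimensional Cayley Dickson algebra}, arXiv:2608.08232.

\bibitem{Kri} E. Kritchevski, \emph{Poisson statistics of eigenvalues in the hierarchical Anderson model}, Ann. Henri Poincar\'e \textbf{9} (2008), 685--709.

\bibitem{Li} S. Li, \emph{Dyson processes on the octonion algebra}, arXiv:1504.00403.

\bibitem{MG} C. Monthus and T. Garel, \emph{A critical Dyson hierarchical model for the Anderson localization transition}, arXiv:1102.4701.

\bibitem{NV} J. Najnudel and B. Vir\'ag, \emph{The bead process for beta ensembles}, Probab. Theory Related Fields \textbf{179} (2021), 589--647.

\bibitem{Shk} B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides and H. B. Shore, \emph{Statistics of spectra of disordered systems near the metal-insulator transition}, Phys. Rev. B \textbf{47} (1993), 11487.

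\bibitem{vSW} P. von Soosten and S. Warzel, \emph{The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion}, Electron. J. Probab. \textbf{23} (2018), arXiv:1705.00923.

\end{thebibliography}

\end{document}
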